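\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\C{\mathbb{C}}
\def\MS{\mathcal{MS}}
\def\Q{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\wrk}{wr}
\DeclareMathOperator{\spec}{spec}

\begin{document}
\title[Diagonalization via congruence with extra variables]{Deciding simultaneous diagonalization via congruence with any fixed number of extra variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Complex symmetric $n\times n$ matrices $A_1,\ldots,A_m$ are called $d$-RSDC if they can be made simultaneously diagonalizable via congruence by adding $d$ rows and columns. Bustamante, Mellon and Velasco solved the case $d=0$. We give a criterion for every $d$, with no hypothesis on the matrices, in which the number of unknowns depends on $d$ alone. It follows that for each fixed $d$ the property can be decided in deterministic polynomial time. When $d$ is part of the input the problem is NP-hard.
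\end{abstract}
\maketitle

\section{Introduction}

We wish to determine when complex symmetric $n\times n$ matrices $A_1,\ldots,A_m$ can be written as
\[
A_j=Q^TD_jQ,\qquad 1\le j\le m,
\]
where the $D_j$ are diagonal and $Q$ is an $(n+d)\times n$ matrix of rank $n$. For $d=0$ this is simultaneous diagonalization via congruence (SDC). In general it means that the $A_j$ are the leading blocks of an SDC family of size $n+d$. Following Wang and Jiang \cite{WJ}, who studied the real and Hermitian versions, we then call the family \emph{$d$-restricted SDC}, or $d$-RSDC.

The case $d=0$ is the main theorem of Bustamante, Mellon and Velasco \cite[Theorem 14]{BMV}: once the common kernel is removed, some linear combination $G$ of the $A_j$ must be invertible, and the matrices $G^{-1}A_j$ must commute and be diagonalizable. Real and Hermitian counterparts are in \cite{JL,LN,Go}. For $d>0$ the same test applies to an extension, but the extension is unknown. This point of view on tensor rank goes back to Strassen \cite{St} and was developed by Koiran \cite{K1}. The number of unknown entries grows with $n$ and $m$, so general elimination methods need exponential time.

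The efficient methods in the literature, most of them for the related problem of ordinary tensor rank, restrict the input. Wang and Jiang show that almost every pair is $1$-RSDC. Koiran \cite{K2,K3} computes commuting extensions and decompositions of size up to $4n/3$ under rank conditions on commutators, and observes in \cite{K2} that the worst-case complexity of commuting extensions seems to be unknown. Kothari, Moitra and Wein \cite{KMW} reach $(2-\epsilon)n$ for generic tensors. Chen and Rademacher \cite{CR} treat cubic forms of bounded overcompleteness under a Kruskal rank condition. The worst-case algorithms of \cite{PSV} need the rank itself to be very small.

We solve the $d$-RSDC problem for every fixed $d$ and every family, including families with singular pencil, repeated eigenvalues or infinitely many decompositions. Theorem \ref{main} shows that it suffices to examine extensions given by formulas whose length depends only on $d$. Theorem \ref{poly} deduces a deterministic polynomial-time test.

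The idea is as follows. Strassen's commutator identity determines part of an extension up to a bounded number of parameters. The remaining part ranges over a linear space whose dimension is not bounded, and the difficulty is to control diagonalizability there. We show that a minimal extension can be deformed along a variety of bounded codimension in this space, and that the general deformation has only Jordan blocks of a special kind, which can be removed at no cost. Such a variety must meet an explicit family with boundedly many parameters.

One motivation for \cite{BMV} was the recognition of evolution algebras. Costoya, Fern\'andez Ouaridi and Viruel \cite{CFV} have since shown that every finite-dimensional commutative algebra embeds in an evolution algebra. Our test decides whether $d$ extra dimensions are enough (Corollary \ref{evol}). In blind source separation, the other application in \cite{BMV}, $d$ is the excess of sources over measurements.

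Section \ref{sec:2} fixes notation and states the results we quote. Section \ref{sec:3} proves the criterion and gives the procedure. Section \ref{sec:4} describes what remains open.

\section{Notation}\label{sec:2}

We write $\MS_n$ for the complex symmetric $n\times n$ matrices. For $A_1,\ldots,A_m\in\MS_n$ put $A(s)=\sum_j s^{j-1}A_j$.

\begin{definition}
The matrices $A_1,\ldots,A_m\in\MS_n$ are \emph{$d$-RSDC} if they are the leading $n\times n$ blocks of an SDC family in $\MS_{n+d}$. Their \emph{simultaneous Waring rank} $\wrk(A)$ is the least number of squares of linear forms whose span contains all the quadratic forms $v^TA_jv$.
\end{definition}

The first lemma is essentially \cite[Corollary 4.6]{CFV}. It allows us to assume that the common kernel is zero.

\begin{lemma}\label{kernel}
Let $n_0=\dim\bigcap_j\ker A_j$. The $A_j$ are $d$-RSDC if and only if $\wrk(A)\le n-n_0+d$.
\end{lemma}
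\begin{proof}
After a congruence $A_j=A_j'\oplus0_{n_0}$, and $\wrk(A')=\wrk(A)$. If the inequality holds, then $A_j'=Q^TD_jQ$ where $Q$ has $n-n_0+d$ rows. This $Q$ is injective, and completing it to an invertible matrix gives an extension. Conversely, let $A_j=Q^TD_jQ$ with $Q$ injective of size $(n+d)\times n$. Some $n_0$ rows of $Q$ are independent on the common kernel. They vanish on a complement of it, where the other $n-n_0+d$ squares suffice.
\end{proof}

We use the following three known results.

\begin{theorem}[{\cite[Theorem 7]{BMV}}]\label{bmv}
Let $G$ be an invertible linear combination of $A_1,\ldots,A_m\in\MS_n$. The $A_j$ are SDC if and only if the $G^{-1}A_j$ commute and are diagonalizable.
\end{theorem}

\begin{theorem}[\cite{Se,DS}]\label{bounds}
If a subset of $\C^q$ is defined by equations of degree at most $\delta$, then the number of its irreducible components and the degrees of suitable generators of their ideals are bounded in terms of $q,\delta$. A solvable linear system over $\C[y_1,\ldots,y_q]$ with entries of degree at most $\delta$ has a solution whose degree is bounded in terms of $q,\delta$ and the size of the system.
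\end{theorem}

\begin{theorem}[{\cite[Chapter II, \S2.3]{Ka}}]\label{kato}
Let $\lambda_0$ be a semisimple eigenvalue of a matrix $T$, with spectral projection $P$. Let $S$ be zero on the range of $P$ and $(T-\lambda_0)^{-1}$ on $\ker P$. The total projection $P(\epsilon)$ for the eigenvalues of $T+\epsilon\delta$ near $\lambda_0$ is holomorphic at $\epsilon=0$. So is $\epsilon^{-1}(T+\epsilon\delta-\lambda_0)P(\epsilon)$, with value $P\delta P$. These eigenvalues are $\lambda_0+\epsilon\lambda+o(\epsilon)$, where $\lambda$ runs through the eigenvalues of the restriction $C$ of $P\delta P$ to the range of $P$. If $0$ is a semisimple eigenvalue of $C$, those with $\lambda=0$ are $\lambda_0-\epsilon^2\lambda'+o(\epsilon^2)$, where $\lambda'$ runs through the eigenvalues of the compression of $\delta S\delta$ to $\ker C$ by its spectral projection.
\end{theorem}

Throughout,
\[
N=n+d,\qquad q=2d^2+d+1,\qquad M=\C^N,\qquad V_0=\C^n\oplus0\subseteq M.
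\]
An invertible $G\in\MS_N$ defines the bilinear form $\ip uv=u^TGv$. Orthogonality and the adjoint $*$ refer to this form, and $u\otimes v$ is the operator $z\mapsto\ip vz\,u$. If $X=(X_1,\ldots,X_q)$ is a commuting self-adjoint tuple, $M$ is the orthogonal sum of its joint generalized eigenspaces $M_p$, $p\in\spec X\subset\C^q$. We write $v_p$ for the component of $v$ in $M_p$. For $z\in M$ and $k\in M^q$ we abbreviate
\[
(X-p)z=\big((X_i-p_i)z\big)_i\in M^q,\qquad \ip zk=\big(\ip z{k_i}\big)_i\in\C^q.
\]

\begin{definition}\label{formula}
A \emph{formula of length $\ell$} is a sequence of $\ell$ matrices. Each is either one of
\[
I_N,\quad I_1,\quad e_{n+1},\ldots,e_N,\quad (1,s,\ldots,s^{N-1})^T,\quad A(s)\oplus0_d\qquad(s\in\C),
\]
or is obtained from earlier ones by multiplication by a complex scalar, sum, product, transposition, juxtaposition or Moore--Penrose inversion $Y\mapsto Y^+$. Here the $e_i$ are the standard basis vectors. The scalars and the values of $s$, at most $\ell$ in all, are the \emph{parameters} of the formula.
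\end{definition}

From now on, \emph{bounded} means bounded by a function of $d$ alone. A matrix or vector is \emph{explicit} if it occurs in a formula of bounded length. A subspace is explicit if it is the range of an explicit matrix. No restriction is placed on the values of the parameters.

\begin{lemma}\label{explicit}
\begin{enumerate}
\item[(i)] Kernels of explicit matrices are explicit, as are sums and intersections of explicit subspaces. An explicit subspace has an explicit complement in any larger one, and projections onto explicit subspaces along explicit complements are explicit. A solvable explicit linear system has an explicit solution.
\item[(ii)] An explicit subspace $E$ is spanned by a polynomial curve $\gamma_E(s)$ of explicit vectors. If $E'\subseteq E$ is any subspace of bounded codimension, then every vector of $E$ is an explicit vector plus a vector of $E'$.
\end{enumerate}
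\end{lemma}
\begin{proof}
For (i), use the Hermitian projections $YY^+$ and $I-Y^+Y$, the projection $[Y_1,0][Y_1,Y_2]^+$, and the solution $Y^+v$. For (ii), the ambient space of $E$ has dimension $aN+a'$ with $a,a'$ bounded, so its moment curve $(1,s,s^2,\ldots)^T$ is explicit. Project this curve to $E$. Boundedly many points of the image span $E/E'$.
\end{proof}

In particular, if $E$ is explicit and of bounded dimension, then all its vectors and subspaces are explicit.

\section{Solving the RSDC problem}\label{sec:3}

\subsection{Tame extensions}

We first show that certain commuting extensions are as useful as diagonalizable ones. Let $X$ be a commuting self-adjoint tuple. Call $x\in\spec X$ \emph{defective} if $(X-x)M_x\ne0$. If moreover $\dim M_x=2$, there are a non-zero isotropic $z\in M_x$ and a non-zero $\tau\in\C^q$ with
\begin{equation}\label{jordan}
X_i-x_i=\tau_i\,z\otimes z\quad\text{on }M_x.
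\end{equation}

\begin{definition}
A subspace $R\subseteq M^q$ is \emph{balanced} if $\ip{k_i}{k'_j}=\ip{k_j}{k'_i}$ for all $k,k'\in R$ and all $i,j$. The tuple $X$ is \emph{$R$-tame} if, for every defective $x$, we have $\dim M_x=2$ and there is $F\in M$ with
\[
(X-x)F\in R,\qquad \ip F{(X-x)F}=\tau.
\]
Since $F$ may be rescaled, any non-zero multiple of $\tau$ would do.
\end{definition}

\begin{definition}\label{cert}
A \emph{certificate of size $N$} for $A_1,\ldots,A_m$ is a quadruple $(G,X,\Pi,R)$ with the following properties.
\begin{enumerate}
\item[(a)] $G\in\MS_N$ is invertible, $X_1,\ldots,X_q,\Pi$ commute and are self-adjoint, $\Pi^2=\Pi$, and each $\Pi X_i$ is diagonalizable.
\item[(b)] $R\subseteq(V_0^\perp\cap\ker\Pi)^q$ is balanced and $X$ is $R$-tame.
\item[(c)] On $V_0$, each form $v^TA_jv$ is a linear combination of the forms $\ip v{X_iv}$, $1\le i\le q$, and $\ip v{\Pi X_1^tv}$, $0\le t<N$.
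\end{enumerate}
\end{definition}

\begin{theorem}\label{sound}
If there is a certificate of size $N$, then $\wrk(A)\le N$.
\end{theorem}
\begin{proof}
Let $P$ be the set of defective eigenvalues, with associated $z_x,\tau^x,F_x$. Choose isotropic $z'_x\in M_x$ with $\ip{z_x}{z'_x}=1$. Each such $M_x$ is indecomposable, so it lies in $\ker\Pi$ by (a). By (b) we may replace $F_x$ by $(I-\Pi)F_x$. The sum of the other eigenspaces has an orthonormal basis $u_s$, $1\le s\le N-2|P|$, of eigenvectors of $X$ and $\Pi$. Let $p^s$ be the eigenvalue of $X$ at $u_s$. The $\C^q$-valued form $\Theta(v,v')=(\ip v{X_iv'})_i$ satisfies
\begin{equation}\label{theta}
\Theta(v,v)=\sum_s\ip{u_s}v^2p^s+\sum_{x\in P}\Big(2\ip{z_x}v\ip{z'_x}v\,x+\ip{z_x}v^2\tau^x\Big).
\end{equation}

By (b), $\Theta(F_x,v)=\ip{F_x}v\,x$ for $v\in V_0$, and $\Theta(F_x,F_x)=\ip{F_x}{F_x}\,x+\tau^x$. For $x\ne x'$, the balance condition for $(X-x)F_x$ and $(X-x')F_{x'}$ expands to
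\[
(x'-x)\wedge\big(\Theta(F_x,F_{x'})-\ip{F_x}{F_{x'}}\,x\big)=0,
\]
so $\Theta(F_x,F_{x'})$ is a combination of $x$ and $x'$. Let $c_x$ be linear forms on $V_0$ and put $v^+=v+\sum_xc_x(v)F_x$. These identities give linear forms $l_x$ with
\begin{equation}\label{theta2}
\Theta(v,v)=\Theta(v^+,v^+)-\sum_{x\in P}\big(c_x(v)l_x(v)\,x+c_x(v)^2\tau^x\big),\qquad v\in V_0.
\end{equation}

The determinant of $\operatorname{diag}(\sigma_x)-(\ip{z_x}{F_{x'}})_{x,x'}$ is affine in each $\sigma_x$ and contains the monomial $\prod_x\sigma_x$. It is therefore non-zero for some signs $\sigma_x=\pm1$. For these signs we can choose the $c_x$ so that $\ip{z_x}{v^+}=\sigma_xc_x(v)$. Insert \eqref{theta} for $v^+$ into \eqref{theta2}. The terms in $\tau^x$ cancel, and each $x\in P$ contributes $x$ times a product of two linear forms, which lies in the span of two squares. Thus the forms $\ip v{X_iv}$ on $V_0$ lie in the span of $N$ squares, among them the $\ip{u_s}{v^+}^2$. If $\Pi u_s=u_s$, then $\ip{u_s}{v^+}=\ip{u_s}v$, so the span also contains the forms $\ip v{\Pi X_1^tv}$. Now apply (c).
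\end{proof}

\subsection{Preliminaries: two lemmas on varieties}

The first lemma solves a bounded system of moment equations with every unknown non-zero. Its proof follows the familiar pattern of removing combinations of low rank until a complete intersection remains; compare \cite{AH}.

\begin{lemma}\label{weights}
Let $\Sigma\subseteq\C^q$ be irreducible of positive dimension, let $P\subset\Sigma$ be finite, and let $\alpha_1,\ldots,\alpha_r:P\to\C$, with $r$ bounded. Let $\varphi_0$ be a polynomial of bounded degree with $\varphi_0|_\Sigma\ne0$, and let the function $D:\mathbb N\to\mathbb N$ depend only on $d$. Then there are a multiple $\varphi$ of $\varphi_0$, of bounded degree and with $\varphi|_\Sigma\ne0$, and non-zero numbers $\zeta_p$, indexed by $P^\circ=\{p\in P:\varphi(p)\ne0\}$, such that
\[
\sum_{p\in P^\circ}f(p)\alpha_t(p)\zeta_p=\sum_{p\in P^\circ}f(p)\alpha_t(p)\zeta_p^2=0
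\]
for all $t$ and all polynomials $f$ of degree at most $D(\deg\varphi)$.
\end{lemma}
\begin{proof}
Call a polynomial vector $g=(g_1,\ldots,g_r)$ a relation if $\sum g_t\alpha_t=0$ on $P$. We build a list of relations of bounded degree, independent over the function field $\C(\Sigma)$. Given the list, let $\varphi$ be $\varphi_0$ times a maximal minor of it that is non-zero on $\Sigma$; for the empty list, $\varphi=\varphi_0$. Let $\mathcal A$ be the span of the functions $f\alpha_t$ on $P^\circ$ with $\deg f\le D(\deg\varphi)$, and let $c=\dim\mathcal A$.

Suppose that a non-zero $a=\sum g_t\alpha_t\in\mathcal A$ is supported on at most $4c$ points. Multiply $g$ by $\varphi$ and, for each such point, by an affine function vanishing there but not on all of $\Sigma$. This gives a relation of bounded degree. It is independent of the list, since otherwise Cramer's rule would make $\varphi g$ a polynomial combination of relations on $\Sigma$, forcing $a=0$. Add it to the list. After at most $r$ steps, every non-zero element of $\mathcal A$ has more than $4c$ points in its support.

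We may assume $c>0$. The required equations, $2c$ in number, define a set $\mathcal Z\ni0$ whose components have dimension at least $|P^\circ|-2c$. Restrict them to a hyperplane $\zeta_{p_0}=0$. Their differentials are dependent at $\zeta$ only if $a(p)+2a'(p)\zeta_p=0$ for all $p\ne p_0$ and some non-zero $(a,a')\in\mathcal A^2$. Then $a'\ne0$, so $(a,a')$ determines at least $4c$ further coordinates of $\zeta$. Such points form a set of dimension at most $|P^\circ|-1-4c+2c$. At its other points $\mathcal Z\cap\{\zeta_{p_0}=0\}$ is smooth of dimension $|P^\circ|-1-2c$. Hence no component of $\mathcal Z$ lies in a coordinate hyperplane, and a general point of any component will do.
\end{proof}

The second lemma finds explicit points on a variety that we do not know. Sums of points on a spanning curve are a standard device in polynomial identity testing; compare \cite{SV}.

\begin{lemma}\label{hit}
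Let $E$ be an explicit subspace and $b_0\in E$. Let $\Q_0$ be an irreducible component of a subset of $E$ defined by boundedly many equations of degree at most two. Let $r$ be bounded, and let $\mathcal Y\subseteq\C^r\times\Q_0$ be cut out by a Boolean combination of polynomial equations in $(y,b)$ whose degrees in $b$ are bounded. If $\dim\mathcal Y<\dim\Q_0$, then there is $b\in\Q_0$, outside the projection of $\mathcal Y$, such that $b-b_0$ is explicit.
\end{lemma}
\begin{proof}
The codimension $c$ and the degree of $\Q_0$ are bounded. Regard $E$ as an affine chart of $\mathbb P=\mathbb P(\C\oplus E)$. The curve $\gamma(s)=(1,b_0+s\gamma_E(s))$ spans $\C\oplus E$. Let $\mathbb F$ be a countable field over which all the data are defined. Let $\Lambda\subseteq\mathbb P$ be spanned by $\gamma(s_1),\ldots,\gamma(s_t)$, where the $s_i$ are algebraically independent over $\mathbb F$ and $t$ is large but bounded. Then $\dim\Lambda\ge c$, and $b-b_0$ is explicit for all $b\in\Lambda\cap E$.

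We claim the following. If $\mathcal Z\subset\mathbb P$ is irreducible, of degree at most $\delta$ and codimension at least $j$, and is defined over a field over which $j\delta$ of the $s_i$ are algebraically independent, then
\begin{equation}\label{proper}
\dim(\mathcal Z\cap\Lambda)\le\dim\Lambda-j.
\end{equation}
Indeed, a non-zero form of degree $\delta$ over that field vanishes on $\mathcal Z$. Since $\gamma$ spans, the polarization of this form is non-zero at $\delta$ independent points of $\gamma$. Their span therefore contains a point outside $\mathcal Z$, defined over the field enlarged by these $\delta$ parameters. Replace $\mathcal Z$ by its cone with this vertex, which still has degree at most $\delta$, and repeat with fresh parameters. After $j$ steps we have a $(j-1)$-plane in $\Lambda$ that misses $\mathcal Z$. This proves \eqref{proper}.

The closure of $\Q_0$ meets $\Lambda$ in dimension at least $\dim\Lambda-c$. By \eqref{proper} its part at infinity meets $\Lambda$ in smaller dimension. So $\dim(\Q_0\cap\Lambda)\ge\dim\Lambda-c$.

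Let $\Omega_j$ be the set of $y$ for which the fibre $\mathcal Y_y$ has codimension $j$ in $E$. By hypothesis $\dim\Omega_j<j-c$. Fix $y\in\Omega_j$ and put $j'=\min(j,c+r+1)$. Each component of the closure of $\mathcal Y_y$ is a component of a subset of $\Q_0$ defined by equations of bounded degree. Intersect $\Q_0$ successively with $j'-c$ of these equations, each time keeping one component. By B\'ezout's inequality, this encloses the given component in an irreducible variety of codimension $j'$ and bounded degree, defined over $\overline{\mathbb F(y)}$. At least $t-r$ of the $s_i$ are algebraically independent over that field. Hence $\dim(\mathcal Y_y\cap\Lambda)\le\dim\Lambda-j'$. As $\dim\Omega_j<j'-c$, we obtain
\[
\dim\big(\mathcal Y\cap(\C^r\times\Lambda)\big)<\dim\Lambda-c.
\]
The projection of $\mathcal Y$ therefore does not cover $\Q_0\cap\Lambda$.
\end{proof}

\subsection{The structure of a minimal extension}\label{sec:min}

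In this subsection and the next we assume that $\bigcap_j\ker A_j=0$ and $\wrk(A)=N$.

Let $\widetilde A_j\in\MS_N$ be an SDC extension. By minimality its diagonal forms have no common zero on the diagonal, so $G=\widetilde A(s_0)$ is invertible for some $s_0$. By Theorem \ref{bmv} the self-adjoint matrices $L_j=G^{-1}\widetilde A_j$ commute and are diagonalizable. Put $L(s)=\sum_js^{j-1}L_j$.

The space $U_0=\ker A(s_0)=V_0\cap V_0^\perp$ has dimension at most $d$. Let $V$ be an explicit complement of $U_0$ in $V_0$, and put $U=V^\perp$. Then $M=V\oplus U$ and $\dim U\le2d$. After a change of basis that fixes $V_0$ pointwise, we may assume $e_{n+1},\ldots,e_N\in U$. Now $U$ is explicit. So is $G$, which is determined by $A(s_0)$ and by its restriction to $U$.

Let $\mathbb F_0$ be the field generated by the entries of $G$ and the $\widetilde A_j$. Choose $s_1,\ldots,s_q$ algebraically independent over $\mathbb F_0$ and write, with respect to $V\oplus U$,
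\[
X_i=L(s_i)=\begin{pmatrix}Y_i&B_i\\B_i^*&Z_i\end{pmatrix}.
\]
Since $s_1$ is transcendental over $\mathbb F_0$, the eigenspaces of $X_1$ are the joint eigenspaces of the $L_j$. Thus the $L_j$ are polynomials in $X_1$, and distinct points of $\spec X$ have distinct first coordinates. Let $p(s)$ denote the eigenvalue of $L(s)$ on $M_p$.

The maps $Y_i$ and $B_i|_{U_0}$ are computed from $G$ and $A(s_i)$, so they are explicit. The $Z_i$ are explicit because $\dim U$ is bounded. It remains to deal with $B=(B_1,\ldots,B_q)$, which we regard as a vector of $V\otimes U^q$. Commutativity of $X$ gives
\begin{equation}\label{strassen}
[Y_i,Y_j]=B_jB_i^*-B_iB_j^*,\qquad\Phi(B)=0,
\end{equation}
where $\Phi(\beta)_{ij}=Y_i\beta_j+\beta_iZ_j-Y_j\beta_i-\beta_jZ_i$. The first identity is Strassen's \cite{St}, and both are used in \cite{K2}.

Let $W\subseteq V$ be the sum of the ranges of the $[Y_i,Y_j]$ and the spaces $B_iU_0$. It is explicit and of bounded dimension. Put
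\[
R_0=\{(B_1^*v,\ldots,B_q^*v):v\in V\cap W^\perp\}\subseteq U^q.
\]
For $p\in\C^q$, let $K_p$ consist of those $k\in R_0$ with
\begin{equation}\label{cocycle}
(X_i-p_i)k_j=(X_j-p_j)k_i\quad\text{for all }i,j.
\end{equation}
Finally, put $R=\sum_{p\in\C^q}K_p$ and $\mathcal K=\bigoplus_{p\in\spec X}M_p\otimes K_p$.

\begin{lemma}\label{linear}
\begin{enumerate}
\item[(i)] $R_0$ is a balanced subspace of $(V_0^\perp)^q$. The space $K_p$ is the kernel of a matrix of bounded size whose entries are affine in $p$.
\item[(ii)] There is an explicit subspace $\mathcal D$ such that $\mathcal D\cap\mathcal K$ has bounded codimension in $\mathcal D$, and $B$ is an explicit vector plus a vector of $\mathcal D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The commutators are skew-adjoint with range in $W$, so they vanish on $V\cap W^\perp$. By \eqref{strassen}, $B_ik_j=B_jk_i$ for $k\in R_0$. Pairing with vectors of $V\cap W^\perp$ shows that $R_0$ is balanced. It also follows that \eqref{cocycle} is equivalent to
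\begin{equation}\label{small}
(Z_i-p_i)k_j=(Z_j-p_j)k_i.
\end{equation}
Each $k_i$ lies in $V^\perp$, and it is orthogonal to $U_0$ because $B_iU_0\subseteq W$.

(ii) Let $\mathcal D=(V\otimes R_0)\cap\ker\Phi$. Extend a basis of $W$ to a basis $v_l$ of $V$, with dual basis $v^l$. From $B_i=\sum_lv_l\otimes B_i^*v^l$ we get $B=B^W+\beta$, with $B^W\in W\otimes U^q$ and $\beta\in V\otimes R_0$. The vector $B^W$ is explicit, and $\Phi(\beta)=-\Phi(B^W)$. This system has an explicit solution in $V\otimes R_0$, which differs from $\beta$ by a vector of $\mathcal D$.

On $\mathcal D$ impose the boundedly many linear conditions $B_i^*\beta_j=0$. They allow us to replace $Y$ by $X$ in $\Phi(\beta)=0$. Taking components in each $M_p$ and using \eqref{small} gives $\beta\in\mathcal K$.
\end{proof}

We have kept only $q$ matrices, although $m$ is arbitrary. The next lemma will let us recover the others. For $a\in\C^q$ write $X_a=\sum a_iX_i$, and define $k_a$ and $p_a$ likewise. Let $U'\subseteq V_0^\perp$ be spanned by the components of the elements of $R$, and put
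\[
\mathcal N=\{a\in\C^q:X_aU'=0\},\qquad M^0=\bigcap_{a\in\mathcal N}\ker X_a\supseteq U'.
\]

\begin{lemma}\label{lift}
\begin{enumerate}
\item[(i)] On $M^0$, each $L_j$ agrees with a linear combination of the $X_i$.
\item[(ii)] If $a\in\mathcal N$, $p\in\C^q$ and $0\ne k\in K_p$, then $k_a=0$ and $p_a=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) As $\dim U'\le d$, the components of at most $d$ elements $k\in K_p$, for various $p$, span $U'$. The equations $k_a=0$ and $p_a=0$ for these elements are at most $d^2+d$ linear conditions on $a$. By \eqref{cocycle} they imply $X_aU'=0$. So the restrictions $X_i|_{U'}$ span a space of dimension at most $d^2+d$.

The subspace $U'$ of $V_0^\perp$ is defined over an extension of $\mathbb F_0$ of transcendence degree at most $d^2$. Over it, at least $t=q-d^2=d^2+d+1$ of the $s_i$ are algebraically independent. The values of a polynomial curve at $t$ independent parameters are either linearly independent or span the whole span of the curve. Hence the $X_i|_{U'}$ span all the $L(s)|_{U'}$, and there are $c_{ji}$ such that $L_j'=L_j-\sum_ic_{ji}X_i$ vanishes on $U'$.

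Let $M_p\subseteq M^0$. The span of the curve $(L(s)|_{U'},p(s))$ has dimension at most $t$, so it consists of the pairs $(X_a|_{U'},p_a)$. If the first entry is zero, then $a\in\mathcal N$ and $p_a=0$. Therefore $L_j'$ vanishes on $M_p$.

(ii) Put $u=k_a\in U'$. It is the $U$-component of $X_av$ for some $v\in V$, so $\ip u{u'}=\ip v{X_au'}=0$ for all $u'\in U'$. By \eqref{cocycle},
\begin{equation}\label{uu}
(X_i-p_i)u=-p_ak_i.
\end{equation}
Thus $X_iu\in U'$, and $L_ju\in U'$ by (i). It follows that $L_ju$ is orthogonal to $V_0$ and to $u$. For any linear form $c$ on $V_0$, the map $v\mapsto v+c(v)u$ therefore pulls each $\widetilde A_j$ back to $A_j$. If $u\ne0$, we could choose $c$ so that one of the $N$ diagonalizing coordinates vanishes on the image, contradicting $\wrk(A)=N$. So $u=0$, and \eqref{uu} gives $p_a=0$.
\end{proof}

\subsection{Deforming a minimal extension}

\subsubsection{A single eigenspace}
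Fix $p\in\spec X$ and put $\mu=\dim M_p$. Let $S_p$ be zero on $M_p$ and $(X_1-p_1)^{-1}$ on $M_p^\perp$. For $\kappa\in K_p$ let $w(\kappa)$ be the component of $\kappa_1$ in $M_p$. On $\ker w$ consider the symmetric form $H(\kappa,\kappa')=\ip{\kappa_1}{S_p\kappa_1'}$. Let $r_1$ and $r_2$ be the ranks of $w$ and $H$.

Choose a basis $\kappa^l$ of $K_p$ such that those with $l>r_1$ span $\ker w$ and $H$ has matrix $I_{r_2}\oplus0$ on them. Put $w^l=w(\kappa^l)$. To $\beta=\sum_l\beta^l\otimes\kappa^l\in M_p\otimes K_p$ attach the following operator on $M_p$:
\[
C=\sum_{l\le r_1}(\beta^l\otimes w^l+w^l\otimes\beta^l).
\]

\begin{lemma}\label{local}
For all $\beta$ in a non-empty Zariski open cone $O_p\subseteq M_p\otimes K_p$ the following hold.
\begin{enumerate}
\item[(i)] $C$ has $\min(2r_1,\mu)$ non-zero eigenvalues, counted with multiplicity, and each has multiplicity at most two.
\item[(ii)] No eigenvector of $C$ with non-zero eigenvalue is orthogonal to all the $\beta^l$.
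\item[(iii)] Suppose $\mu>2r_1$. Then $0$ is a semisimple eigenvalue of $C$, and $\ker C$ is the orthogonal complement of the $\beta^l,w^l$ with $l\le r_1$. The self-adjoint operator on $\ker C$ defined by the form $\sum_{r_1<l\le r_1+r_2}\ip{\beta^l}v\ip{\beta^l}{v'}$ has $\min(r_2,\mu-2r_1)$ non-zero eigenvalues, all simple.
\end{enumerate}
\end{lemma}
\begin{proof}
As $\operatorname{rank}C\le\min(2r_1,\mu)$, condition (i) is open and one example suffices. For this we may take the $w^l$ to be a basis of the radical of $w(K_p)$ together with orthonormal vectors. For $w^l$ in the radical, let $\beta^l$ be $\lambda_l$ times a hyperbolic partner. This gives the double eigenvalue $\lambda_l$. For the other $w^l$, let $\beta^l$ be $\lambda_l$ times a new orthonormal vector, for as long as one is available, and $\lambda_lw^l$ afterwards. This gives $\pm\lambda_l$ or $2\lambda_l$. General $\lambda_l$ now give (i).

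An eigenvector violating (ii) would lie in the radical of the span of $\beta^1,\ldots,\beta^{r_1}$, and this radical is zero for general $\beta$. The statements about $C$ in (iii) follow from (i) and the bound on the rank. The last operator is $\sum\bar\beta^l\otimes\bar\beta^l$, where the $\bar\beta^l$ are the projections of the $\beta^l$ to $\ker C$. These are arbitrary and do not affect $C$. Distinct multiples of orthonormal vectors, completed by zeros, show that the general choice works.
\end{proof}

\subsubsection{Construction of the deformations}
For a variety $\Sigma\subseteq\C^q$ with given generators of its ideal, put
\[
M_\Sigma=\bigoplus_{p\in\Sigma}M_p,\qquad V_\Sigma=\{v\in V:f(Y)v=0\text{ for each generator }f\}.
\]
Monomials in the $Y_i$ are read in a fixed order. For any $D$ and $v\in M$,
\begin{equation}\label{agree}
f(X)v\perp U\ \text{ for all }\deg f\le D\quad\Longrightarrow\quad f(Y)v=f(X)v\ \text{ for all }\deg f\le D.
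\end{equation}

Start with the closed set $\mathcal C=\{p\in\C^q:K_p\ne0\}$. While $\dim\mathcal C>0$, carry out the following round.

\begin{enumerate}
\item Choose a component $\Sigma$ of $\mathcal C$ of largest dimension, and generators of bounded degree for its ideal. By Lemma \ref{linear}(i) and Cramer's rule there are polynomial maps $\hat k^\nu:\C^q\to R$ of bounded degree such that $\hat k^\nu(y)\in K_y$ for all $y\in\Sigma$, and these vectors form a basis of $K_y$ wherever a certain minor is non-zero.

\item Choose $\varphi_0$ of bounded degree, with $\varphi_0|_\Sigma\ne0$, that vanishes on the other components of $\mathcal C$, on the singular locus of $\Sigma$ and on the zeros of that minor. If $\Sigma$ is a curve, let it also vanish at each $p\in\Sigma\cap\spec X$ where $y_1-p_1$ is not a local parameter. There are boundedly many such points; when $y_1$ is constant on $\Sigma$ there is at most one.

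\item For a multiple $\varphi$ of $\varphi_0$, to be fixed in (4), put $k^\nu=\varphi\hat k^\nu$ and $\Sigma^\circ=\Sigma\setminus\{\varphi=0\}$. Let $D=D(\deg\varphi)$ exceed the degrees of the $k^\nu$ and of the generators. By Theorem \ref{bounds} we may also require the following. If polynomials $h_i$ of degree at most $\max_\nu\deg k^\nu$ satisfy $h_i=(y_i-p_i)g$ on $\Sigma$, for some point $p$ and polynomial $g$, then $g$ can be chosen with $\deg g\le D$.

\item For each $p\in\Sigma\cap\spec X$ with $\varphi_0(p)\ne0$, choose $c^\nu_p\in M_p$ with $\sum_\nu c_p^\nu\otimes\hat k^\nu(p)\in O_p$. Let $u$ run through a basis of the span of $U$ and of all vectors recorded in earlier rounds. Apply Lemma \ref{weights}, with degree bound $2D$, to the functions $\ip{c_p^\nu}{c_p^{\nu'}}$ and $\ip{c_p^\nu}u$ of $p$. This fixes $\varphi$ and weights $\zeta_p$. Put $b^\nu=\sum_p\zeta_pc_p^\nu$ and record the vectors $f(X)b^\nu$ with $\deg f\le D$.

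\item Replace $\mathcal C$ by $\mathcal C\cap\{\varphi=0\}=\mathcal C\setminus\Sigma^\circ$.
\end{enumerate}

Each round removes one component of largest dimension. By Theorem \ref{bounds} and induction on the dimension, the number of rounds and all the degrees are bounded. The set that remains is finite of bounded size; let $P_0$ be its intersection with $\spec X$.

Now let $\nu$ run through the indices of all rounds, with associated $\Sigma_\nu$, $\varphi_\nu$ and $D_\nu$. Call $\nu$ \emph{active at $p$} if $p\in\Sigma_\nu^\circ$. The sets $\Sigma^\circ$ of different rounds are disjoint. So if some index is active at $p$, the active indices come from a single round and their values $k^\nu(p)$ form a basis of $K_p$.

Write $k^\nu(y)=\sum_\alpha y^\alpha k^{\nu,\alpha}$. For $b=(b^\nu)$ in the explicit space $E=\bigoplus_\nu V_{\Sigma_\nu}$ define
\[
\Delta_i(b)=\sum_{\nu,\alpha}Y^\alpha b^\nu\otimes k_i^{\nu,\alpha},\qquad X_i(b)=X_i+\Delta_i(b)+\Delta_i(b)^*.
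\]
The linear map $\Delta:E\to V\otimes R$ is explicit, and the blocks of $X(b)$ are $Y$, $B+\Delta(b)$ and $Z$. Let $\mathcal S(b)$ be the span of the vectors $f(X)b^\nu$ with $\deg f\le D_\nu$, and put
\[
\Q=\{b\in E:\ \mathcal S(b)\perp U\ \text{ and }\ \mathcal S(b)\perp\mathcal S(b)\}.
\]
This cone is defined by boundedly many linear and quadratic equations. For $b\in\Q$, \eqref{agree} gives
\begin{equation}\label{spectral}
b^\nu\in M_{\Sigma_\nu},\qquad\Delta_i(b)=\sum_{\nu,\alpha}X^\alpha b^\nu\otimes k_i^{\nu,\alpha}=\sum_{\nu,p}b_p^\nu\otimes k_i^\nu(p).
\end{equation}
Call $b\in\Q$ \emph{good} if $\sum_\nu b_p^\nu\otimes k^\nu(p)\in O_p$ at each $p\in\spec X$ with an active index. This is an open condition. The vectors built in (4) form a good point of $\Q$. Fix an irreducible component $\Q_0$ of $\Q$ containing it.

\begin{lemma}\label{commute}
Let $b\in\Q$.
\begin{enumerate}
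\item[(i)] The $X_i(b)$ commute. We have $f(X(b))b^\nu=f(X)b^\nu$ for $\deg f\le D_\nu$, and the elements of $K_p$ satisfy \eqref{cocycle} for $X(b)$ too.
\item[(ii)] Suppose that $p\in\C^q$ and $(X(b)-p)z\in R$, and put $h_i^\nu(y)=\ip{k_i^\nu(y)}z$. Unless $\Sigma_\nu$ is a curve and $\nu$ is active at $p$, there is a polynomial $g_\nu$ with
\begin{equation}\label{divide}
h_i^\nu=(y_i-p_i)g_\nu\ \text{ on }\Sigma_\nu\text{ for all }i,\qquad\deg g_\nu\le D_\nu.
\end{equation}
In the excepted case, suppose $y_1-p_1$ is a local parameter at $p$, and let $\xi$ be the tangent vector there with $\xi_1=1$. Then $h_i^\nu(p)=\xi_ih_1^\nu(p)$, and $g_\nu$ exists if $h_1^\nu(p)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{spectral} and \eqref{cocycle}, $[X_i,\Delta_j]=[X_j,\Delta_i]$, and likewise for the adjoints. The definition of $\Q$ gives $\Delta_i\Delta_j=\Delta_i^*\Delta_j=0$. Since $R$ is balanced, $\Delta_i\Delta_j^*=\Delta_j\Delta_i^*$. Hence the $X_i(b)$ commute. Both $\Delta_i$ and $\Delta_i^*$ vanish on $\mathcal S(b)$, which gives the second assertion. The third holds because $\Delta_ik_j=\Delta_jk_i$ and $\Delta_i^*k_j=0$ for $k\in R$.

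(ii) We drop the index $\nu$. Pair \eqref{cocycle}, for $X(b)$ and $k(y)\in K_y$, with $z$. Since $R$ is balanced, the result is
\begin{equation}\label{hh}
(y_i-p_i)h_j=(y_j-p_j)h_i\quad\text{on }\Sigma.
\end{equation}
So the quotients $h_i/(y_i-p_i)$ define a regular function $g$ on $\Sigma\setminus\{p\}$. This settles the case $p\notin\Sigma$.

Suppose $p\in\Sigma$ and $\varphi(p)=0$. Write $\varphi=\sum_l(y_l-p_l)\psi_l$ and $h_i=\varphi\hat h_i$. The $\hat h_i$ also satisfy \eqref{hh}, so $g=\sum_l\psi_l\hat h_l$ works.

Otherwise $p$ is a smooth point of $\Sigma$. If $\dim\Sigma\ge2$, then $g$ extends across $p$ by normality. For a curve, both assertions follow on dividing by the local parameter. The degree bound comes from step (3).
\end{proof}

\subsubsection{The general deformation}

\begin{theorem}\label{generic}
$X(b)$ is $R$-tame for all $b$ in a dense open subset of $\Q_0$.
\end{theorem}
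\begin{proof}
Tameness is a constructible condition. If the theorem fails, there is a dense open set of $b\in\Q_0$ for which $X(b)$ is not tame, $b$ is good, and $X_1(b)$ has the largest number of distinct eigenvalues that occurs on $\Q_0$. Fix such a $b$. As $\Q_0$ is a cone, $\epsilon b$ lies in the same open set for all small $\epsilon\ne0$. We study the eigenvalues of $X(\epsilon b)$ near each $p\in\spec X$, with the notation of Lemma \ref{local}. If no index is active at $p$, read $K_p$ as $0$ in Steps 1 and 2, so that $r_1=r_2=0$.

\medskip\noindent
\emph{Step 1: at least $\mu-2r_1-r_2$ independent joint eigenvectors remain at $p$.}

Let $\rho=\dim K_p$ and $\Xi=\{z\in M:(X-p)z\in K_p\}$. Apply Lemma \ref{commute}(ii) to $X=X(0)$ and the vectors of $M_p$. It shows that if $w(\kappa)=0$, then no $\kappa_i$ has a component in $M_p$. In that case \eqref{cocycle} gives $\kappa=(X-p)S_p\kappa_1$. Thus
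\[
\Xi=M_p\oplus\{S_p\kappa_1:\kappa\in\ker w\},\qquad\dim\Xi=\mu+\rho-r_1.
\]
The same lemma shows that $r_1>0$ only when the active variety is a curve.

Let $z\in\Xi$. Writing $f-f(p)=\sum_i(y_i-p_i)f_i$ and using $\mathcal S(b)\perp U$, we get $\ip{f(X)b^\nu}z=f(p)\ip{b^\nu}z$ for $\deg f\le D_\nu$. Taking for $f$ a generator of the ideal of $\Sigma_\nu$ shows that $\ip{b^\nu}z=0$ when $p\notin\Sigma_\nu$. Also $k^\nu(p)=0$ when $\varphi_\nu(p)=0$. Hence
\begin{equation}\label{action}
(\Delta_i+\Delta_i^*)z=\sum_\nu h_i^\nu(X)b^\nu+\kappa_i^z,\qquad\kappa^z=\sum_{\nu\text{ active}}\ip{b^\nu}z\,k^\nu(p)\in K_p.
\end{equation}
Impose on $z\in\Xi$ the conditions
\[
\ip{\kappa_1}z=0\ \text{ for all }\kappa\in K_p,\qquad (X-p)z+\epsilon\kappa^z=0.
\]
The first amounts to at most $r_1+r_2$ equations, since it is automatic for $\kappa$ in the radical of $H$. The second amounts to at most $\rho$ equations. So the solutions have dimension at least $\mu-2r_1-r_2$.

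By the first condition all the $g_\nu$ in \eqref{divide} exist. The vector $u_z=\sum_\nu g_\nu(X)b^\nu\in\mathcal S(b)$ is linear in $z$ and independent of $\epsilon$. By \eqref{divide}, \eqref{action} and the second condition,
\[
(X(\epsilon b)-p)(z-\epsilon u_z)=0.
\]
The map $z\mapsto z-\epsilon u_z$ is injective for small $\epsilon$, which proves the claim.

\medskip\noindent
\emph{Step 2: the other eigenvalues.}

Apply Theorem \ref{kato} to $X_1$ and $\delta=\Delta_1+\Delta_1^*$. The compression of $\delta$ to $M_p$ is the operator $C$ attached to $\sum_\nu b_p^\nu\otimes k^\nu(p)$. For $v\in\ker C$, Lemma \ref{local}(iii) shows that $u_v$ is defined and that $\kappa^v\in\ker w$. By \eqref{action},
\[
\delta v=(X_1-p_1)(u_v+S_p\kappa_1^v)\in\mathcal S(b)+U.
\]
As $\mathcal S(b)$ is orthogonal to $\mathcal S(b)+U$, for $v,v'\in\ker C$ we obtain
\[
\ip{\delta v}{S_p\delta v'}=\ip{\delta v}{S_p\kappa_1^{v'}}=\ip{u_v+S_p\kappa_1^v}{\kappa_1^{v'}}=H(\kappa^v,\kappa^{v'}).
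\]
This is the form in Lemma \ref{local}(iii). Thus $\min(2r_1,\mu)$ eigenvalues of $X_1(\epsilon b)$ leave $p_1$ to first order, in groups of at most two. If $\mu>2r_1$, a further $\min(r_2,\mu-2r_1)$ leave it to second order, and these are simple. Step 1 accounts for all that remain.

Consequently a defective eigenvalue $x$ of $X(\epsilon b)$ has $x_1=p_1+\epsilon\lambda+o(\epsilon)$, for some $p$ and some double eigenvalue $\lambda\ne0$ of $C$. Its generalized eigenspace $J$ has dimension two and is the whole generalized eigenspace of $X_1(\epsilon b)$ at $x_1$. Since $r_1>0$, the active variety $\Sigma$ at $p$ is a curve.

\medskip\noindent
\emph{Step 3: the position of a Jordan block.}

Choose a sequence $\epsilon\to0$ and eigenvalues $x=x(\epsilon)$ at which tameness fails, with $p$ and $\lambda$ fixed. Write $X'=X(\epsilon b)$. Let $z,\tau$ be as in \eqref{jordan}, with $z$ of Euclidean norm one. We may assume $z\to z_0$. Then $x\to p$ and $z_0\in M_p$. Projecting $X_1'z=x_1z$ to $M_p$ and dividing by $\epsilon$ shows that $Cz_0=\lambda z_0$.

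By Lemma \ref{local}(ii), $\ip{b^\nu}z\ne0$ for some active $\nu$ and all small $\epsilon$. The component of $b^\nu$ in $J$ is therefore not a multiple of $z$. For each generator $f$ of the ideal of $\Sigma$, it is killed by $f(X')$, by Lemma \ref{commute}(i). On $J$ we have $f(X')=f(x)+df_x(\tau)\,z\otimes z$. Hence $x\in\Sigma$ and $\tau=\tau_1\xi$, where $\xi$ is the tangent vector to $\Sigma$ at $x$ with $\xi_1=1$. In particular $\tau_1\ne0$.

Let $\nu'$ be any index active at $p$. For small $s$, the substitution $b^{\nu'}\mapsto b^{\nu'}+sb^\nu$ belongs to a connected group preserving $\Q$, so it preserves $\Q_0$. It changes $X_1'$ by $s\epsilon\delta'$, where by Lemma \ref{commute}(i)
\[
\ip z{\delta'z}=2\sum_\alpha\ip{X^\alpha b^\nu}z\ip{k_1^{\nu',\alpha}}z=2\ip{b^\nu}z\ip{k_1^{\nu'}(x)}z.
\]
If this number were non-zero, the Jordan block would split into the eigenvalues $x_1\pm(s\epsilon\tau_1\ip z{\delta'z})^{1/2}+O(s)$. This contradicts the maximality of the number of distinct eigenvalues. So
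\begin{equation}\label{orth}
\ip{k_1^{\nu'}(x)}z=0\quad\text{for all active }\nu'.
\end{equation}
In the limit $z_0\perp w(K_p)$, and then $Cz_0=\lambda z_0$ gives $z_0\in w(K_p)$. Fix a constant linear combination $k$ of the active $k^{\nu'}$ with $w(k(p))=z_0$.

\medskip\noindent
\emph{Step 4: the vector $F$.}

Decompose $k_1(x)$ by the spectral projections of $X_1'$. By \eqref{orth} this reads
\[
k_1(x)=\sigma z+k'+k'',
\]
where $k'$ belongs to the other eigenvalues near $p_1$ and $k''$ to the remaining ones. By Theorem \ref{kato} the first two projections converge to the spectral projections of $C$ for $\lambda$ and for its other eigenvalues. So $\sigma\to1$, $k'\to0$ and $k''=O(1)$. The same theorem gives $\tau_1=O(\epsilon)$. It also shows that $(X_1'-x_1)^{-1}$ is $O(1/\epsilon)$ on the second summand and $O(1)$ on the third. Choose $z'\in J$ with $\ip z{z'}=1$, and put
\[
F=(\sigma/\tau_1)z'+(X_1'-x_1)^{-1}(k'+k'').
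\]
Then $(X_1'-x_1)F=k_1(x)$, and for small $\epsilon$
\begin{equation}\label{nonzero}
\ip F{k_1(x)}=\sigma^2/\tau_1+o(1/\epsilon)\ne0.
\end{equation}

We check that $(X_i'-x_i)F=k_i(x)$ for all $i$. For the components in $J^\perp$ this follows from \eqref{cocycle}. Parametrize $\Sigma$ near $x$ by $y_i=\psi_i(y_1)$. Since $\tau=\tau_1\xi$, we have $X_i'=\psi_i(X_1')$ on $J$. By \eqref{cocycle}, for $y\in\Sigma$ near $x$ the $J$-component of $k_i(y)$ is the image of that of $k_1(y)$ under
\[
(X_1'-y_1)^{-1}\big(\psi_i(X_1')-\psi_i(y_1)\big).
\]
This divided difference is holomorphic at $y_1=x_1$, where it multiplies $z$ by $\xi_i$. So the $J$-component of $k_i(x)$ is $\xi_i\sigma z$, as required.

Thus $(X'-x)F=k(x)\in R$. Lemma \ref{commute}(ii) at $x$ gives $\ip F{k(x)}=\ip F{k_1(x)}\,\xi$. By \eqref{nonzero} this is a non-zero multiple of $\tau$. So tameness holds at $x$, a contradiction.
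\end{proof}

\subsection{The criterion}

We can now state and prove the main theorem.

\begin{theorem}\label{main}
For every $d\ge0$ there is an integer $\ell(d)$ with the following property. For all $n$ and $m$, matrices $A_1,\ldots,A_m\in\MS_n$ with zero common kernel are $d$-RSDC if and only if, for some $0\le d'\le d$, they have a certificate $(G,X,\Pi,R)$ of size $n+d'$ such that $G$, $X$, $\Pi$ and a spanning set of $R$ occur in a formula of length at most $\ell(d)$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{sound} and Lemma \ref{kernel}. For necessity, replace $d$ by $\wrk(A)-n$, so that we are in the setting of Section \ref{sec:min}. We must produce an explicit certificate.

\medskip\noindent
\emph{Step 1: the points of $P_0$.} For $p\in P_0$ let
\[
E_p=\{v\in V:A(s)v=p(s)A(s_0)v\text{ for all }s\}\supseteq M_p\cap V.
\]
The equation for $s=s_1$ alone says that $(X_1-p_1)v\in V_0^\perp$, so $M_p\cap V$ has codimension at most $d$ among its solutions. Therefore $d+1$ of the equations define $E_p$, which is thus explicit. Since $M_p$ is non-degenerate, the radical of $E_p$ has bounded dimension. Let $E_p'$ be an explicit complement of the radical. Then $E_p'$ is non-degenerate, and $M_p\cap E_p'$ has bounded codimension in $M_p$. Moreover
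\begin{equation}\label{summand}
v'^TA(s)v=p(s)\ip{v'}v\qquad(v\in E_p',\ v'\in V_0).
\end{equation}
In particular the $E_p'$ are mutually orthogonal. Let $E'$ be their sum.

\medskip\noindent
\emph{Step 2: decomposing $B$.} By construction, $\mathcal K$ is spanned by the spaces $M_p\otimes K_p$ with $p\in P_0$ and the vectors $\sum_pv_p\otimes k^\nu(p)$ with $v\in M_{\Sigma_\nu}$. Replace each of these $M_p$ by $M_p\cap E_p'$, and impose on $v$ the hypothesis of \eqref{agree} with $D=D_\nu$. What is then spanned has bounded codimension in $\mathcal K$ and lies in $\Delta(E)+E'\otimes R$. By Lemmas \ref{linear}(ii) and \ref{explicit}(ii) there are $b_0\in E$ and $\beta\in E'\otimes R$ such that $B+\Delta(b_0)-\beta$ is explicit.

\medskip\noindent
\emph{Step 3: choosing the deformation.} Let $\mathcal Y\subseteq\C^{2q}\times\Q_0$ consist of the triples $(x,\tau,b)$ such that tameness of $X(b)$ fails at $x$. Here $\tau=0$ if the generalized eigenspace has dimension above two. Otherwise $\tau$ is as in \eqref{jordan}, with first non-zero entry $1$. The projection $\mathcal Y\to\Q_0$ has finite fibres, so $\dim\mathcal Y<\dim\Q_0$ by Theorem \ref{generic}.

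We verify the degree hypothesis of Lemma \ref{hit}. Let $N_t$ be the common kernel of all products of $t$ factors $X_i(b)-x_i$.
\begin{itemize}
\item The point $x$ is defective if and only if $\dim N_2>\dim N_1$.
\item In that case its generalized eigenspace is a plane if and only if $\dim N_3=2$.
\item The direction $\tau$ is characterized by the vanishing on $N_2$ of the operators $\tau_j(X_i(b)-x_i)-\tau_i(X_j(b)-x_j)$.
\item The remaining requirement is that, for some $k\in R$, the linear system $(X(b)-x)F=k$, $\ip Fk=\tau$ be solvable for $F$.
\end{itemize}
Apart from the quantifier over $k$, these are conditions on ranks. Each matrix concerned is the sum of a matrix independent of $(b,k)$ and one of bounded rank whose entries have degree at most three in $(b,k)$. By Laplace expansion its minors have bounded degree in $(b,k)$.

Now eliminate the boundedly many coordinates of $k$, one at a time. A system of equations and inequations of degree at most $\delta$ in one variable is solvable if all its subsystems of at most $\delta+1$ members are. The solvability of each such subsystem is a Boolean condition of bounded degree in its coefficients. So the degrees in $b$ stay bounded.

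Lemma \ref{hit} gives $b\in\Q_0$ such that $X(b)$ is $R$-tame and $b-b_0$ is explicit. By Step 2, the block $B+\Delta(b)$ of $X(b)$ is an explicit vector plus $\beta$.

\medskip\noindent
\emph{Step 4: the certificate.} Let $\Pi$ be the projection onto $(M^0)^\perp$ along $M^0$. By Lemma \ref{lift}(ii), every $M_{\Sigma_\nu}$ lies in $M^0$, as does $U'$. So $X_i(b)-X_i$ has range in $M^0$ and vanishes on $(M^0)^\perp$. This gives (a) and (b) of Definition \ref{cert} for $(G,X(b),\Pi,R)$. By Lemma \ref{lift}(i), $L_j=\sum_ic_{ji}X_i+\Pi f_j(X_1)$ for some polynomial $f_j$. We have $\Pi X_1=\Pi X_1(b)$. Since $R\subseteq(V_0^\perp)^q$, the operators $X_i$ and $X_i(b)$ define the same form on $V_0$. This gives (c). Note also that $X_a(b)=X_a$ for $a\in\mathcal N$, by Lemma \ref{lift}(ii).

\medskip\noindent
\emph{Step 5: removing $\beta$.} The components in $E_p'$ of the ranges of the $B_i+\Delta_i(b)$ span a subspace of some bounded dimension $t$. If $\dim E_p'<2t$, it is already explicit. Otherwise boundedly many points of $\gamma_{E_p'}$ span an explicit subspace on which the form has rank at least $2t$. Such a space contains an isometric copy of every quadratic space of dimension $t$. By Witt's extension theorem, an isometry of $E_p'$ moves the first subspace into it.

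Let $\theta$ be the product of these isometries, extended by the identity on $E'^\perp\supseteq U$. By \eqref{summand}, $\theta$ preserves $V$, $V_0$ and all the forms $A_j$, so it commutes with the $Y_i$. Hence $(G,\theta X(b)\theta^{-1},\theta\Pi\theta^{-1},R)$ is again a certificate. Its blocks are $Y$, $\theta(B+\Delta(b))$ and $Z$. The component of the middle block in $E'^\perp$ is explicit by Step 3, and its component in $E'$ is explicit by the choice of $\theta$. So the new tuple is explicit. Finally, $\theta M^0$ is the common kernel of the $\theta X_a(b)\theta^{-1}$ with $a\in\mathcal N$. Thus $\theta\Pi\theta^{-1}$ is explicit too.
\end{proof}

For $d=0$ we have $R=0$, and tame means diagonalizable. The certificate is then the commuting diagonalizable family of \cite[Theorem 14]{BMV}.

\subsection{A procedure to solve the RSDC problem}

Fix $d$. Theorem \ref{main} leads to the following procedure.
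\begin{enumerate}
\item Remove the common kernel of the $A_j$.
\item For each $d'\le d$, list the formulas of length at most $\ell(d)$ with their parameters left as unknowns, together with the ways of marking a candidate $(G,X,\Pi,R)$ in them. The list has bounded length.
\item For each candidate, decide whether some values of the parameters make it a certificate. The $A_j$ are $d$-RSDC exactly when this happens for some candidate.
\end{enumerate}

\begin{theorem}\label{poly}
For each fixed $d$ there is a deterministic algorithm that decides whether $A_1,\ldots,A_m\in\MS_n$, with entries in $\mathbb Q(\sqrt{-1})$, are $d$-RSDC over $\C$, in time polynomial in $n$, $m$ and the bit length of the entries.
\end{theorem}
\begin{proof}
Only step (3) needs attention. Take the real and imaginary parts of the parameters as variables. For a matrix $Y$ with conjugate transpose $Y^H$, let $1,a_1,a_2,\ldots$ be the coefficients of the characteristic polynomial of $YY^H$, starting from the leading one. The rank of $Y$ is the largest $r$ with $a_r\ne0$. For $r>0$, Decell's formula \cite{De} states that
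\[
Y^+=-a_r^{-1}Y^H\big((YY^H)^{r-1}+a_1(YY^H)^{r-2}+\cdots+a_{r-1}I\big).
\]
Run through the polynomially many choices of ranks for the matrices that are inverted in the formula. For each choice, all entries are rational functions of boundedly many real variables, with a common denominator. Their degrees and bit lengths are polynomial, and they can be computed in polynomial time by interpolation.

The chosen ranks and the conditions of Definition \ref{cert} are expressed by polynomial identities and comparisons of ranks of matrices of polynomial size. We need quantifiers over boundedly many further variables $x,\tau,k$, as in Step 3 of the proof of Theorem \ref{main}. Ranks are again read off from the $a_r$. We obtain a sentence of polynomial size in the first-order theory of the reals, with a bounded number of variables and polynomials of polynomially bounded degree. Such sentences can be decided in polynomial time \cite{Re}.
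\end{proof}

\begin{corollary}\label{evol}
For each fixed $d$ one can decide in polynomial time whether a commutative complex algebra of dimension $n$, with structure constants in $\mathbb Q(\sqrt{-1})$, embeds in an evolution algebra of dimension at most $n+d$.
\end{corollary}
\begin{proof}
Let $A_1,\ldots,A_n$ be the structure matrices. By \cite[Corollaries 4.3 and 4.6]{CFV}, the least dimension of such an evolution algebra is $\wrk(A)+\dim\bigcap_j\ker A_j$. Apply Lemma \ref{kernel} and Theorem \ref{poly}.
\end{proof}

\begin{remark}
If $d$ is part of the input, the problem is NP-hard. To see this we adapt Derksen's reduction \cite{Dk} from minimum rank matrix completion, which is NP-hard \cite{Pe,Sh}. Given a partial square matrix, let $C_0$ be its completion by zeros and put $A_0=\left(\begin{smallmatrix}0&C_0\\C_0^T&0\end{smallmatrix}\right)$. Let $\mathcal L$ be the space of symmetric matrices that vanish at the specified positions of the off-diagonal blocks. It has a basis of matrices of rank one, of the forms $e_ie_i^T$ and $(e_i+e_j)(e_i+e_j)^T$.

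The least rank $r$ in $A_0+\mathcal L$ equals the least rank of a completion, since a completion $F_1F_2^T$ is the off-diagonal block of $\binom{F_1}{F_2}\binom{F_1}{F_2}^T$. The family consisting of $A_0$ and the basis has simultaneous Waring rank $\dim\mathcal L+r$. Indeed, the upper bound is clear. Conversely, if $t$ symmetric matrices of rank one span a space containing the family, then at most $t-\dim\mathcal L$ of them span it modulo $\mathcal L$, so $r\le t-\dim\mathcal L$. Lemma \ref{kernel} completes the reduction.
\end{remark}

\begin{example}[$n=2t+1$, $m=2$]
This example shows why Theorem \ref{generic} must allow Jordan blocks. Consider the forms
\[
\sum_{i=1}^tx_iy_{i-1},\qquad\sum_{i=1}^tx_iy_i
\]
in the variables $x_1,\ldots,x_t,y_0,\ldots,y_t$. Their common kernel is zero and their pencil is singular, so they are not SDC. Add a variable $x_0$ and the terms $x_0y_t$ and $x_0y_0$ respectively. The discrete Fourier transform turns the new forms into $\sum_j\omega^jx_j'y_j'$ and $\sum_jx_j'y_j'$, where $\omega$ is a primitive $(t+1)$st root of unity. So the pair is $1$-RSDC.

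Every extension by $x_0$ has a pencil of the form $x^T\Gamma(s)y+x_0l_s(x)$, where $\Gamma(s)$ is square and $l_s$ is an arbitrary pencil of linear forms. Its determinant is a constant times $\det\Gamma(s)^2$. For general $\Gamma$ there are $t+1$ roots. Each carries a Jordan block unless $l_s$ vanishes on the left kernel of $\Gamma(s)$. Thus the general extension is not SDC, and the number of conditions needed to make it so grows with $n$.
\end{example}

\section{Discussion}\label{sec:4}

We have extended the solution of the complex SDC problem to any fixed number of extra variables, without assumptions on the matrices. The result is not a practical algorithm. The bound $\ell(d)$ comes from repeated use of Theorem \ref{bounds} and Lemma \ref{weights}, we have not estimated it, and the exponent of the running time grows with it. It would be useful to know its true order of growth.

Our proof uses the complex field throughout. Over the reals the eigenvalues of the extension must also be real, and this is not a Zariski open condition, so Lemma \ref{hit} does not preserve it. The real problem of \cite{WJ}, which is the one relevant to quadratic programming, is therefore not settled here. Neither is the approximate problem that arises from noisy data in source separation.

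\end{document}
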